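# Semiparametric Mixture Regression with an Unspecified Error Distribution: Two Design Points Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of regressions with an unspecified error distribution have been identified through a continuous covariate, which excludes treatment indicators, dose levels and most designed experiments. We show that no continuous covariate is needed when the components share one error distribution up to location and scale. The number of components, the mixing proportions, the regression functions and the scales may all depend on the covariate in an arbitrary way, provided that no other component moves rigidly with the narrowest one. We prove that these quantities are identifiable with the error distribution unknown if and only if finite location-scale mixtures of that distribution are identifiable with it known. For linear components with distinct slopes and distinct scales, the rank condition of least squares is therefore enough, and one binary covariate identifies any number of components. We also construct a minimum distance estimator that selects the number of components consistently and is root-$n$ consistent and asymptotically normal under a discrete design. The proofs eliminate the unknown distribution by means of common left multiples in the group algebra of the affine group.

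## 1. Introduction

A mixture of regressions describes a population made up of latent classes that respond differently to a covariate. Let $X=(1,X_s^{\rm T})^{\rm T}\in\mathbb R^{p+1}$, and suppose that a member of class $j$ has response $Y=X^{\rm T}\beta_j+\sigma_j\epsilon$. Here $\beta_j=(\beta_{0j},\beta_{sj}^{\rm T})^{\rm T}$, and $\epsilon$ has distribution function $G$ and is independent of $X$ and of the class. With class probabilities $\pi_j>0$, the conditional distribution function of $Y$ is

$$
F(y\mid x)=\sum_{j=1}^m\pi_j\,G\Big(\frac{y-x^{\rm T}\beta_j}{\sigma_j}\Big). \tag{1}
$$

The classical choice of $G$ is normal, and a wrong choice generally biases the estimates. Hunter and Young (2012) left $G$ unspecified in the case of equal scales. Ma, Wang, Xu and Yao (2018) introduced model (1) with unequal scales and proposed a kernel EM algorithm for it. They proved identifiability when the slopes $\beta_{sj}$ are distinct and the support of $X_s$ contains an open set.

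The open set is a serious restriction. In a two-arm trial, the slopes are the treatment effects in the latent classes, and the covariate takes two values. The theorem of Ma et al. says nothing about this case. It holds even when each component has an unrelated error law, and in that generality it is false for a binary covariate (Section 3.2). So it has been unclear what the shared shape in (1) contributes, and whether classes found in such a trial can have any basis other than an assumed form for $G$.

Other nonparametric results do not settle the question. Kitamura and Laage (2018) allow nonlinear regression functions and rely mainly on local variation in a continuous covariate. Aragam and Yang (2023) assume that the error density is a Gaussian convolution and that the components are well separated at some covariate value. Without covariates, Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) treat symmetric errors, equal scales and at most three components.

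We answer the question in the much larger model

$$
F(y\mid x)=\sum_{j=1}^{m(x)}\pi_j(x)\,G\Big\{\frac{y-\mu_j(x)}{\sigma_j(x)}\Big\}, \tag{2}
$$

where the covariate space is arbitrary and the functions of $x$ are only assumed measurable. With normal $G$, model (2) contains the models of Huang and Yao (2012), Huang, Li and Wang (2013) and Xiang and Yao (2018). Ma et al. (2018) asked for extensions of their results to these three models, and for a way to choose the number of components.

Our main theorem characterizes the error laws under which (2) is identifiable. The condition is the one of Yakowitz and Spragins (1968) for mixtures with a *known* kernel, so not knowing $G$ costs nothing in identifiability. A similar statement holds for estimation. Under the first-order condition that is standard for a known kernel, together with moment conditions, the parameters can be estimated at the rate at which the conditional distribution itself can be estimated.

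The method starts from the cross-relation of blind channel identification (Xu, Liu, Tong and Kailath, 1995). If $F_0=A_0*G$ and $F_1=A_1*G$, then $A_1*F_0=A_0*F_1$, whatever $G$ is. This identity is lost when the scales differ, because translations and dilations do not commute. We recover a substitute from a counting argument due to Tamari (1954). We then compare leading terms in an ordered group algebra, in the manner of Neumann (1949), and use the positivity of the mixing proportions to prove uniqueness.

Section 2 gives the identifiability results, the estimator and its asymptotic properties. Section 3 verifies the conditions for common error laws and shows by examples why they are needed. Section 4 discusses extensions and limitations. The proofs are in the supplementary Sections S.1–S.4.

## 2. Mixture of regressions with a shared nonparametric error distribution

### 2.1 Identifiability results

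A *representation* of the conditional law of $Y$ given $X$ consists of a distribution $G$ and functions for which (2) holds for almost every $x$. At each $x$, the number $m(x)$ is finite, the weights are positive with sum one, the scales are positive, and the pairs $(\mu_j(x),\sigma_j(x))$ are distinct.

At each $x$ we give the label 1 to the component of smallest scale, taking the leftmost in case of a tie. The positions of the other components relative to it form the set

$$
\mathcal S(x)=\Big\{\Big(\frac{\mu_j(x)-\mu_1(x)}{\sigma_1(x)},\ \frac{\sigma_j(x)}{\sigma_1(x)}\Big):2\le j\le m(x)\Big\}.
$$

The representation is **non-rigid** if ${\rm pr}\{q\in\mathcal S(X)\}<1$ for every $q\in\mathbb R^2$. For a binary covariate, this says that the two finite sets $\mathcal S(x_0)$ and $\mathcal S(x_1)$ are disjoint.

We use two conditions on the error law.

**(I)** The functions $G\{(\cdot-\mu)/\sigma\}$, for $\mu\in\mathbb R$ and $\sigma>0$, are linearly independent.

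**(M)** For some integer $r\ge0$, $\int|y|^r\,dG(y)<\infty$ and, with positive probability, the components of largest scale contribute more than half of $\sum_j\pi_j(X)\sigma_j(X)^r$.

Condition (I) is equivalent to the identifiability of finite location-scale mixtures of a known $G$ (Yakowitz and Spragins, 1968). Condition (M) is used only to recover $G$ itself. It holds automatically when $G$ has moments of all orders.

**Theorem 1 (Identifiability).** *The following properties of a distribution $G$ are equivalent.*

*(i) $G$ satisfies (I).*

*(ii) Whatever the law of $X$, if a conditional law has a non-rigid representation with error law $G$ and a second non-rigid representation with an arbitrary error law $\tilde G$, then there are constants $a\in\mathbb R$ and $b>0$ such that, for almost every $x$ and after relabelling,*

$$
\tilde m(x)=m(x),\qquad\tilde\pi_j(x)=\pi_j(x),\qquad\tilde\mu_j(x)=\mu_j(x)+a\sigma_j(x),\qquad\tilde\sigma_j(x)=b\,\sigma_j(x). \tag{3}
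$$

*If these properties hold and the first representation satisfies (M), then $G$ is the law of $a+b\tilde\epsilon$, where $\tilde\epsilon\sim\tilde G$.*

The constants in (3) only reflect the choice of origin and unit for $\epsilon$. If both error laws have mean zero and variance one, comparing the first two moments gives $a=0$ and $b=1$.

**Remark 1.** Non-rigidity prevents features of the error law from being counted as classes. Suppose that $G$ is itself a mixture of two normal laws. Splitting every component in two then gives a second representation, with normal errors. That representation is rigid, because the two halves of the narrowest component always keep the same relative position. Thus non-rigidity plays the role that distinct slopes play in the theorem of Ma et al. (2018).

**Remark 2.** If both representations have a single constant scale, as in Hunter and Young (2012), then (3) holds for every $G$, and $G$ is identified without (M).

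For the linear model the conditions are explicit.

**Corollary 1.** *Suppose that (1) holds, $G$ satisfies (I), the slopes are distinct, the scales are distinct, and $X$ is not concentrated on a proper linear subspace of $\mathbb R^{p+1}$.*

*(a) The parameters $m$, $\pi_j$, $\beta_j$ and $\sigma_j$ are identifiable, up to labels and the constants in (3), among all models (1) with distinct slopes and distinct scales. The competing model may have any number of components and any error law.*

*(b) If the numbers $\log(\sigma_j/\sigma_1)$, $j\ge2$, are linearly independent over the rationals, the parameters are also identifiable among all models (1) with at most $m$ components. Ties among the competing slopes or scales are then allowed.*

The design condition is the one required by ordinary least squares, and it is necessary even for $m=1$. It is met by $p+1$ design points, however large $m$ is. The extra condition in (b) holds for almost all scales.

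### 2.2 Estimation algorithm

Fix covariate values $x_0,\dots,x_L$, with $L\ge1$. Let $\theta$ collect the numbers $m_l=m(x_l)$ and the triples $(\pi_{jl},\mu_{jl},\sigma_{jl})$ at these values. We impose no relation across $l$, so the parameters of model (1) are smooth functions of $\theta$. Let $\Theta$ be the set on which

$$
\sigma_{1l}<\dots<\sigma_{m_ll}\ \text{ for all } l,\qquad\bigcap_{l=0}^L\mathcal S(x_l)=\emptyset,\qquad(\mu_{10},\sigma_{10})=(0,1).
$$

The last requirement fixes the origin and unit of $\epsilon$. In terms of its free coordinates, $\Theta$ is a disjoint union of open Euclidean sets, one for each $(m_0,\dots,m_L)$. Choose compact sets $\Theta_k$ with union $\Theta$, each contained in the interior of the next. Let $\mathcal G_k$ be the set of distributions with second moment at most $k$.

Write $\psi_G$ for the characteristic function of $G$. The conditional characteristic functions under the model form the vector $\Phi(\theta,G)$ with entries

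$$
\Phi_l(\theta,G)(t)=\sum_{j=1}^{m_l}\pi_{jl}\,e^{i\mu_{jl}t}\,\psi_G(\sigma_{jl}t),\qquad l=0,\dots,L.
$$

We regard such vectors as elements of the real Hilbert space $H$ with inner product

$$
\langle u,v\rangle=\sum_{l=0}^L{\rm Re}\int u_l(t)\overline{v_l(t)}\,(1+t^2)^{-3}\,dt.
$$

Let $\hat\phi\in H$ be a preliminary estimate of the conditional characteristic functions, based on a random sample of size $n$. Under a discrete design, $\hat\phi_l(t)$ is the average of $e^{itY_i}$ over the observations with $X_i=x_l$.

**Algorithm 1.** Choose a tolerance $t_n>0$.

1. Let $\hat k$ be the smallest $k\le n$ such that $\|\hat\phi-\Phi(\theta,G)\|\le t_n$ for some $(\theta,G)\in\Theta_k\times\mathcal G_k$. Set $\hat k=n$ if there is none.
2. Let $(\hat\theta,\hat G)$ minimize $\|\hat\phi-\Phi(\theta,G)\|$ over $\Theta_{\hat k+1}\times\mathcal G_{\hat k+1}$.

For fixed $\theta$, the minimization over $G$ is a convex quadratic problem. No estimate of the error density is involved.

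### 2.3 Asymptotic properties

Let $(\theta_0,G_0)$ be the true values, and put $\phi=\Phi(\theta_0,G_0)$ and $\psi=\psi_{G_0}$. We assume the following.

**A1.** $\theta_0\in\Theta$.

**A2.** $G_0$ has finite variance, and (M) holds at one of $x_0,\dots,x_L$.

**A3.** The functions $e^{i\mu t}\psi(\sigma t)$, $\ ite^{i\mu t}\psi(\sigma t)$ and $te^{i\mu t}\psi'(\sigma t)$ on $t>0$, indexed by $\mu\in\mathbb R$ and $\sigma>0$, are linearly independent over $\mathbb R$.

**A4.** $\|\hat\phi-\phi\|=O_p(r_n)$, where $t_n\to0$ and $r_n/t_n\to0$.

Assumption A3 says that the components and their first derivatives in location and scale are linearly independent, and it implies (I). It is the usual first-order identifiability condition for a known kernel (Ho and Nguyen, 2016).

Let $\mathcal N\subset H$ be the closed linear span of $\Phi(\theta_0,G)-\phi$, as $G$ ranges over all distributions. Let $\chi$ be the vector obtained by projecting each entry of $\partial\Phi(\theta_0,G_0)/\partial\theta$ onto the orthogonal complement of $\mathcal N$. Let $J=\langle\chi,\chi^{\rm T}\rangle$ be its Gram matrix.

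**Theorem 2.** *Under A1–A4, the matrix $J$ is nonsingular. All the numbers $m_l$ are estimated correctly with probability tending to one, $\hat G\to G_0$ weakly in probability, and*

$$
\hat\theta-\theta_0=O_p(r_n).
$$

*If the support of $G_0$ is the whole line, then*

$$
\hat\theta-\theta_0=J^{-1}\langle\chi,\hat\phi-\phi\rangle+o_p(r_n). \tag{4}
$$

**Corollary 2.** *Assume A1–A3.*

*(a) Suppose that $p_l={\rm pr}(X=x_l)>0$ for each $l$. Use the empirical characteristic functions and $t_n=n^{-1/2}\log n$. Then $\hat\theta$ is root-$n$ consistent. If $G_0$ has full support, then*

$$
\sqrt n(\hat\theta-\theta_0)\to N\big(0,\ J^{-1}\,{\rm var}\langle\chi,\xi\rangle\,J^{-1}\big),\qquad\xi_l(t)=p_l^{-1}1(X=x_l)\{e^{itY}-\phi_l(t)\}.
$$

*(b) Suppose that the covariate has a density on $\mathbb R^p$ that is positive and continuous at each $x_l$. Suppose also that, near each $x_l$, $m(x)$ is constant and $\pi_j,\mu_j,\sigma_j$ are twice continuously differentiable. With a local linear $\hat\phi$ of bandwidth $n^{-1/(p+4)}$ and $t_n=n^{-2/(p+4)}\log n$, we have $\hat\theta-\theta_0=O_p(n^{-2/(p+4)})$.*

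Consider model (1) with distinct slopes and scales, and suppose that the atoms $x_0,\dots,x_L$ span $\mathbb R^{p+1}$. Then A1 holds. Averaging $\hat\pi_{jl}$ and $\hat\sigma_{jl}$ over $l$, and regressing $\hat\mu_{jl}$ on $x_l$, gives estimators of all the parameters. By (a), they are root-$n$ consistent, and they are asymptotically normal under full support. The rate in (b) is the usual one for a single twice differentiable regression function (Stone, 1980).

## 3. Examples

### 3.1 Error distributions

**Proposition 1.** *The independence in A3, and hence (I), holds in cases (a) and (b) below. Condition (I) holds in case (c).*

*(a) $G$ is a finite mixture of normal laws.*

*(b) $G$ is symmetric, $\psi_G$ is differentiable on $t>0$ and eventually positive, and $-\psi_G'(t)/\psi_G(t)\sim ct^{\alpha}$ as $t\to\infty$, for some $c>0$ and $\alpha\ge0$.*

*(c) $G$ has a density that vanishes on $(-\infty,0)$ and is real analytic on $(0,\infty)$.*

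Case (b) includes the logistic and Student laws. Case (c) includes the gamma, lognormal and Rayleigh laws. Thus (I) holds for every error law in the simulations of Ma et al. (2018) except the uniform. In the literature on wavelets, (I) is called linear independence of finite wavelet systems. Bourouihiya (2019) gives other sufficient conditions.

### 3.2 A two-arm experiment

Let $X_s\in\{0,1\}$, and write $a_j$ and $b_j$ for the intercepts and slopes in (1). Let $\phi_0$ and $\phi_1$ be the characteristic functions of the response in the two arms.

*Eliminating the error law.* For $m=2$ this can be done by hand. Put

$$
d(t)=e^{ib_1t}-e^{ib_2t},\qquad\Delta_1=\phi_1-e^{ib_2t}\phi_0,\qquad\Delta_2=\phi_1-e^{ib_1t}\phi_0.
$$

Then $\Delta_1(t)=\pi_1e^{ia_1t}d(t)\psi_G(\sigma_1t)$ and $\Delta_2(t)=-\pi_2e^{ia_2t}d(t)\psi_G(\sigma_2t)$. Hence, for every $G$,

$$
\pi_2e^{ia_2\sigma_1t}d(\sigma_1t)\,\Delta_1(\sigma_2t)+\pi_1e^{ia_1\sigma_2t}d(\sigma_2t)\,\Delta_2(\sigma_1t)=0.
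$$

For $m\ge3$, the two arms no longer isolate the individual components. Lemma 1 below shows that a finite identity of this kind exists nevertheless.

*The shared shape is needed.* Let $m=3$, and allow unrelated, positive and continuous error densities. For a continuous, compactly supported function $K$, put

$$
h_j(y)=K(y-b_{j+1})-K(y-b_{j+2}),
$$

with indices taken modulo 3. Then $\sum_jh_j(y)=\sum_jh_j(y-b_j)=0$. For small $K$, we may add $h_j$ to the weighted density of class $j$ in arm 0, and its translate in arm 1, without changing either observed law. This changes the mean of every class when $\int K\ne0$.

*Condition (I) is needed in the linear model too.* Let $G$ be uniform on $[0,1]$. Take $(\pi_j,a_j,b_j,\sigma_j)$ equal to $(1/3,0,2,1)$ and $(2/3,1,-1,2)$. The response is uniform on $[0,3]$ in both arms, just as it is for a single class with no treatment effect.

## 4. Discussion

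A shared error shape can replace a continuous covariate as the source of identification in mixture regression. Two mixtures of the same unknown law determine their components, provided that the components change position relative to the narrowest one and that the law would be identifiable if it were known.

The proof of (3) uses only that the affine group is solvable and has a two-sided invariant order. It therefore applies to a vector response with components $\mu_j(x)+\Lambda_j(x)\epsilon$, where $\Lambda_j$ is lower triangular with positive diagonal. These maps form a solvable group of triangular matrices. To order it, read the main diagonal and then the successive subdiagonals, and call a matrix greater than the identity if it is larger at the first entry where the two differ. Condition (I) and non-rigidity are then understood relative to this group and order.

Several questions remain. We have not shown that $\hat\theta$ is semiparametrically efficient, and we give no rate for $\hat G$. The minimization over $\theta$ is not convex, and we have not studied its computation or its finite-sample behaviour. Our rates are pointwise in the true parameters and can be expected to deteriorate near rigid representations. Finally, the theory does not cover models in which only the mixing proportions depend on $x$, since these are rigid.

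## Supplementary document

### S.1 Two algebraic lemmas

Let $\Gamma$ be the group of maps $s(y)=\mu+\sigma y$ with $\sigma>0$. We write $s=(\mu,\sigma)$, so that

$$
(\mu,\sigma)(\mu',\sigma')=(\mu+\sigma\mu',\ \sigma\sigma'),
$$

and we denote the identity by $1$. The group algebra $\mathbb R[\Gamma]$ consists of the finite formal sums $A=\sum_sA(s)\,s$ with real coefficients. The support of $A$ is the set where $A(s)\ne0$.

The algebra acts on the left on finite signed measures, with $sG$ the image of $G$ under $s$. On Fourier transforms the action is $(su)(t)=e^{i\mu t}u(\sigma t)$. Model (2) becomes

$$
F(\cdot\mid x)=A_xG,\qquad A_x=\sum_j\pi_j(x)\,\big(\mu_j(x),\sigma_j(x)\big).
$$

Condition (I) says that $AG=0$ implies $A=0$.

Order $\Gamma$ first by scale and then by location. The product formula shows that this order is preserved by left and right multiplication. For $A\ne0$, let the *leading term* ${\rm lt}(A)$ be $A(s)\,s$, where $s$ is the least element of the support. Put ${\rm lt}(0)=0$. The least element in the expansion of a product arises from exactly one pair of terms, so

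$$
{\rm lt}(AB)={\rm lt}(A)\,{\rm lt}(B). \tag{5}
$$

In particular, $\mathbb R[\Gamma]$ has no zero divisors. Nonzero leading terms are invertible.

For $A\ne0$, put $A^\circ={\rm lt}(A)^{-1}A$. Then $A_x^\circ$ has coefficient one at the identity, positive coefficients on $\mathcal S(x)$, and no other terms.

**Lemma 1** (Tamari, 1954). *For nonzero $A_0,A_1\in\mathbb R[\Gamma]$, there are nonzero $U,V\in\mathbb R[\Gamma]$ with $UA_0=VA_1$.*

*Proof.* Let $S$ be the union of the two supports. The group $\Gamma$ is solvable and hence amenable. By the theorem of Følner (1955), for every $\eta>0$ there is a nonempty finite set $T\subset\Gamma$ with $|Ts\setminus T|<\eta|T|$ for all $s\in S$. Taking $\eta=1/|S|$ gives $|TS|<2|T|$.

For $U$ and $V$ supported on $T$, the equation $UA_0=VA_1$ is a homogeneous system of $|TS|$ linear equations in $2|T|$ unknowns. It therefore has a nonzero solution. Neither $U$ nor $V$ can vanish alone, because there are no zero divisors. ∎

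**Lemma 2.** *Suppose that $UA_0=VA_1$, with all four factors nonzero, and that $UB_0=VB_1$. Then*

$$
{\rm lt}(A_0)^{-1}\,{\rm lt}(B_0)={\rm lt}(A_1)^{-1}\,{\rm lt}(B_1).
$$

*Proof.* By (5),

$$
{\rm lt}(U)\,{\rm lt}(A_0)={\rm lt}(V)\,{\rm lt}(A_1),\qquad{\rm lt}(U)\,{\rm lt}(B_0)={\rm lt}(V)\,{\rm lt}(B_1).
$$

Multiply the second identity on the left by the inverse of the first. ∎

Equation (5) and Lemma 2 hold for any total order on $\Gamma$ that is preserved by left and right multiplication.

### S.2 Proofs of Theorem 1 and Corollary 1

**Proof that (i) implies (ii).** Suppose that $A_xG=\tilde A_x\tilde G$ for all $x$ in a set $\mathcal X_0$ of probability one. Fix $x_0\in\mathcal X_0$.

*Step 1: removing the error laws.* For $x\in\mathcal X_0$, Lemma 1 gives nonzero $U_x,V_x$ with $U_x\tilde A_{x_0}=V_x\tilde A_x$. Then

$$
(U_xA_{x_0}-V_xA_x)G=(U_x\tilde A_{x_0}-V_x\tilde A_x)\tilde G=0.
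$$

By (I), both representations satisfy the same relation:

$$
U_xA_{x_0}=V_xA_x,\qquad U_x\tilde A_{x_0}=V_x\tilde A_x. \tag{6}
$$

*Step 2: matching the narrowest components.* By (6) and Lemma 2,

$$
{\rm lt}(A_x)^{-1}\,{\rm lt}(\tilde A_x)\ \text{ does not depend on } x\in\mathcal X_0. \tag{7}
$$

Write this term as $cs$, where $c>0$ and $s=(a,b)\in\Gamma$. Replace $\tilde A_x$ by $\tilde A_xs^{-1}$ and $\tilde G$ by $s\tilde G$. This preserves the conditional law and (6). It also preserves non-rigidity, because it changes $\tilde A_x^\circ$ to $s\tilde A_x^\circ s^{-1}$. We now have ${\rm lt}(\tilde A_x)=c\,{\rm lt}(A_x)$ for all $x\in\mathcal X_0$.

*Step 3: matching the other components.* Put $B_x=A_x-c^{-1}\tilde A_x$. By (6), $U_xB_{x_0}=V_xB_x$. Moreover,

$$
{\rm lt}(A_x)^{-1}B_x=A_x^\circ-\tilde A_x^\circ.
$$

Lemma 2 therefore shows that ${\rm lt}(A_x^\circ-\tilde A_x^\circ)$ does not depend on $x\in\mathcal X_0$.

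Suppose that this term is $wq$, with $w\ne0$ and $q\in\Gamma$. Then $q\ne1$, since the coefficients at the identity cancel. All coefficients of $A_x^\circ$ and $\tilde A_x^\circ$ are nonnegative. If $w>0$, then $q$ lies in the support of $A_x^\circ$ for every $x\in\mathcal X_0$, so the first representation is rigid. If $w<0$, the second representation is rigid for the same reason. Both cases are excluded.

Hence $A_x^\circ=\tilde A_x^\circ$, and so $\tilde A_x=cA_x$. Summing the coefficients gives $c=1$. Undoing the replacement in Step 2 gives $\tilde A_x=A_xs$, which is (3). ∎

**Proof that (ii) implies (i).** Suppose that $CG=0$ with $C\ne0$. The coefficients of $C$ sum to zero. Its positive and negative parts, once normalized, are thus distinct mixtures $B$ and $\tilde B$ with $BG=\tilde BG$.

Let $X$ be binary. Take $A_0=\tilde A_0=1$, $A_1=B$, $\tilde A_1=\tilde B$ and $\tilde G=G$. Both representations are non-rigid, because $\mathcal S(0)$ is empty. At $x=0$, (3) forces $(a,b)=(0,1)$, and then (3) fails at $x=1$. ∎

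**Identification of $G$ under (M).** After the replacement in Step 2, we have $A_xG=A_x\tilde G$. Choose $x\in\mathcal X_0$ at which the inequality in (M) holds, and drop $x$ from the notation.

The mixture has a finite $r$th absolute moment. Since its weights are positive, so does $\tilde G$. Hence $\kappa=\psi_G-\psi_{\tilde G}$ is $r$ times continuously differentiable, and $A\kappa=0$. If the first nonzero Taylor term of $\kappa$ at zero were $ct^k$ with $k\le r$, then

$$
A\kappa(t)\sim ct^k\sum_j\pi_j\sigma_j^k\ne0.
$$

Thus $\kappa(t)=o(|t|^r)$ as $t\to0$.

Let $\sigma_*$ be the largest scale and put $\lambda_j=\sigma_j/\sigma_*$. The equation $A\kappa=0$ reads

$$
P(t)\kappa(t)=-\sum_{\lambda_j<1}\pi_je^{i\mu_jt/\sigma_*}\kappa(\lambda_jt),\qquad P(t)=\sum_{\lambda_j=1}\pi_je^{i\mu_jt/\sigma_*}. \tag{8}
$$

By (M), $P(0)>\sum_{\lambda_j<1}\pi_j\lambda_j^r$. For small $T>0$, the finite number $M=\sup_{0<|t|\le T}|\kappa(t)|/|t|^r$ therefore satisfies $M\le\rho M$ for some $\rho<1$. So $\kappa$ vanishes on $[-T,T]$.

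The zeros of $P$ are isolated and $\kappa$ is continuous. Each application of (8) thus enlarges the interval on which $\kappa$ vanishes by a fixed factor greater than one. If the sum in (8) is empty, it gives $\kappa=0$ at once. In either case $\tilde G=G$. ∎

**Proof of Remark 2.** Normalize both constant scales to one. In Step 1 we can take $U_x=\tilde A_x$ and $V_x=\tilde A_{x_0}$, because translations commute. If a combination of translations annihilates $G$, its Fourier transform is an entire function that vanishes near zero, where $\psi_G\ne0$. The combination is therefore zero, so (6) holds without (I). Steps 2 and 3 are unchanged, and the sum in (8) is empty. ∎

**Proof of Corollary 1.** The design condition implies that $X^{\rm T}(\beta_j-\beta_k)$ is not almost surely constant when $j\ne k$.

(a) Since the scales are distinct, the second coordinate of a point $q$ can match at most one component $j$. The first coordinate of that component's relative position is $X^{\rm T}(\beta_j-\beta_1)/\sigma_1$, which is not constant. Both models are therefore non-rigid, and Theorem 1 applies. The ordering of the scales matches the labels across $x$. The design condition then determines $\beta_j$ from $x^{\rm T}\beta_j$.

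(b) Fix $j$. The numbers $\log(\sigma_k/\sigma_j)$, $k\ne j$, are rationally independent. Extend them to a basis of $\mathbb R$ over $\mathbb Q$, and order $\mathbb R$ lexicographically in that basis. This gives an order on the scales, compatible with multiplication, in which $\sigma_j$ precedes every other $\sigma_k$. Breaking ties by location gives a two-sided invariant order on $\Gamma$.

The derivation of (7) did not use non-rigidity, so (7) holds for this order. Let $\tilde\sigma_{(j)}$ be the first competing scale in this order. Let $\nu_j(x)$ be the leftmost location among the competing components with that scale. By (7), $\nu_j(X)-X^{\rm T}\beta_j$ is almost surely constant.

If $\tilde\sigma_{(j)}=\tilde\sigma_{(k)}$, then $\nu_j=\nu_k$, which forces $j=k$. The competitor thus has at least $m$ distinct scales. As it has at most $m$ components, it has exactly one at each of these scales, and the one at $\tilde\sigma_{(j)}$ has slope $\beta_{sj}$. Its slopes and scales are distinct, and (a) applies. ∎

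### S.3 Proofs of Theorem 2 and Corollary 2

Write $D(\theta,G)=\partial\Phi(\theta,G)/\partial\theta$ and $D_0=D(\theta_0,G_0)$.

The set $\mathcal G_k$ is weakly compact. On it, $\psi_G$ and its first two derivatives are uniformly bounded, and weak convergence implies pointwise convergence of $\psi_G$ and $\psi_G'$. On $\Theta_k\times\mathcal G_k$, the first and second $\theta$-derivatives of $\Phi$ are bounded pointwise by a multiple of $1+t^2$. This function is square integrable against the weight defining $H$.

It follows that $\Phi$ and $D$ are continuous on $\Theta_k\times\mathcal G_k$ with values in $H$. Also, the first-order Taylor remainder in $\theta$ at $\theta_0$ is $O(\|\theta-\theta_0\|^2)$, uniformly over $\mathcal G_k$. Finally, a change of variable shows that each $s\in\Gamma$ acts boundedly on $L^2\{(1+t^2)^{-3}dt\}$.

*Step 1: $J$ is nonsingular.* Suppose that $v^{\rm T}D_0\in\mathcal N$. We must show that $v=0$. Let $\dot\pi_{jl},\dot\mu_{jl},\dot\sigma_{jl}$ be the derivatives in direction $v$. Put $s_{jl}=(\mu_{jl},\sigma_{jl})$ and $A_l=\sum_j\pi_{jl}s_{jl}$, at the true values. The $l$th entry of $v^{\rm T}D_0$ is

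$$
B_l^{(0)}\psi+B_l^{(1)}(it\psi)+B_l^{(2)}(t\psi'),
$$

where

$$
B_l^{(0)}=\sum_j\dot\pi_{jl}\,s_{jl},\qquad B_l^{(1)}=\sum_j\frac{\pi_{jl}\dot\mu_{jl}}{\sigma_{jl}}\,s_{jl},\qquad B_l^{(2)}=\sum_j\frac{\pi_{jl}\dot\sigma_{jl}}{\sigma_{jl}}\,s_{jl}.
$$

Choose nonzero $U_l,V_l$ with $U_lA_0=V_lA_l$. The bounded linear map $u\mapsto U_lu_0-V_lu_l$ annihilates every $\Phi(\theta_0,G)$, and hence annihilates $\mathcal N$. Applying it to $v^{\rm T}D_0$ and using A3 gives

$$
U_lB_0^{(r)}=V_lB_l^{(r)},\qquad r=0,1,2.
$$

Fix $r$, and choose $c_r$ so that $B_0^{(r)}-c_rA_0$ has coefficient zero at $s_{10}$. By Lemma 2, the elements

$$
K_l={\rm lt}(A_l)^{-1}\big(B_l^{(r)}-c_rA_l\big),\qquad l=0,\dots,L,
$$

have the same leading term. The support of $K_l$ lies in $\{1\}\cup\mathcal S(x_l)$, and $K_0$ has coefficient zero at $1$. A nonzero common leading term would thus give a point of $\bigcap_l\mathcal S(x_l)$, contrary to A1.

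Therefore $B_l^{(r)}=c_rA_l$ for all $l$ and $r$. That is,

$$
\dot\pi_{jl}=c_0\pi_{jl},\qquad\dot\mu_{jl}=c_1\sigma_{jl},\qquad\dot\sigma_{jl}=c_2\sigma_{jl}.
$$

The constraints $\sum_j\dot\pi_{jl}=0$ and $\dot\mu_{10}=\dot\sigma_{10}=0$ give $c_0=c_1=c_2=0$. Hence $v=0$.

*Step 2: consistency.* Apply Theorem 1 with a covariate that is uniform on $\{x_0,\dots,x_L\}$. Together with the normalization in $\Theta$, it shows that $(\theta_0,G_0)$ is the only solution of $\Phi(\theta,G)=\phi$ with $\theta\in\Theta$.

Let $k_0$ be the first index for which $(\theta_0,G_0)\in\Theta_{k_0}\times\mathcal G_{k_0}$. By compactness, $\phi$ is at a positive distance from $\Phi(\Theta_k\times\mathcal G_k)$ for each $k<k_0$. Assumption A4 then gives ${\rm pr}(\hat k=k_0)\to1$.

On that event, the residual $\hat e=\hat\phi-\Phi(\hat\theta,\hat G)$ satisfies

$$
\|\hat e\|\le\|\hat\phi-\phi\|=O_p(r_n). \tag{9}
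$$

Thus $\Phi(\hat\theta,\hat G)\to\phi$ in probability. Compactness of $\Theta_{k_0+1}\times\mathcal G_{k_0+1}$ and uniqueness give $(\hat\theta,\hat G)\to(\theta_0,G_0)$ in probability. In particular, the numbers of components are correct with probability tending to one.

*Step 3: the rate.* Taylor's formula and the continuity of $D$ give

$$
\Phi(\hat\theta,\hat G)-\phi=\{\Phi(\theta_0,\hat G)-\phi\}+D_0^{\rm T}(\hat\theta-\theta_0)+o_p(\|\hat\theta-\theta_0\|).
$$

The term in braces belongs to $\mathcal N$. Taking inner products with $\chi$ yields

$$
\{J+o_p(1)\}(\hat\theta-\theta_0)=\langle\chi,\hat\phi-\phi\rangle-\langle\chi,\hat e\rangle. \tag{10}
$$

By Step 1 and (9), $\hat\theta-\theta_0=O_p(r_n)$.

*Step 4: the linear expansion.* We use convexity in $G$, a device familiar from nonparametric maximum likelihood (see van de Geer, 2000). Define

$$
H_0=\{u\in H:\langle u,\hat e\rangle=o_p(r_n)\}.
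$$

By (9), this is a closed linear subspace of $H$. By (10), it suffices to show that it contains the entries of $\chi$.

With probability tending to one, $\hat\theta$ is interior to $\Theta_{k_0+1}$, so $\langle D(\hat\theta,\hat G),\hat e\rangle=0$. Since $D(\hat\theta,\hat G)\to D_0$ in probability, the entries of $D_0$ belong to $H_0$.

Now let $I$ be a bounded open interval, and let $G_I$ be $G_0$ conditioned on $I$. This is defined because $G_0$ has full support. For a small fixed $\eta>0$, both

$$
G^\pm=G_0\pm\eta(G_I-G_0)
$$

belong to $\mathcal G_{k_0+1}$. Optimality along the segment from $\hat G$ to $G^\pm$ gives

$$
\big\langle\Phi(\hat\theta,G^\pm)-\Phi(\hat\theta,\hat G),\ \hat e\big\rangle\le0.
$$

The first argument converges in probability to $\pm\eta\{\Phi(\theta_0,G_I)-\phi\}$. Using both signs and (9), we find that $\Phi(\theta_0,G_I)-\phi\in H_0$.

The laws $G_I$ approximate every point mass, so their convex combinations are weakly dense among all distributions. The map $G\mapsto\Phi(\theta_0,G)$ is affine and, by bounded convergence, weakly continuous. Hence $\mathcal N\subset H_0$. Each entry of $\chi$ is the difference of an entry of $D_0$ and an element of $\mathcal N$, so it belongs to $H_0$. This proves (4). ∎

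**Proof of Corollary 2.** In (a), let $\hat p_l$ be the sample proportion at $x_l$, and let $\xi^{(i)}$ be $\xi$ evaluated at observation $i$. When $\hat p_l>0$,

$$
\hat\phi_l-\phi_l=\frac{p_l}{\hat p_l}\cdot\frac1n\sum_{i=1}^n\xi^{(i)}_l.
$$

The $\xi^{(i)}$ are independent, centred and bounded in $H$. So A4 holds with $r_n=n^{-1/2}$, and the limit law follows from (4) and the central limit theorem.

In (b), use a bounded, compactly supported kernel density and write $h$ for the bandwidth. The local linear weights $W_i$ at $x_l$ do not depend on $t$. They reproduce linear functions, vanish at distances greater than a multiple of $h$, and satisfy

$$
\sum_i|W_i|=O_p(1),\qquad\sum_iW_i^2=O_p\{(nh^p)^{-1}\}.
$$

The second derivatives in $x$ of the conditional characteristic function are bounded by a multiple of $1+t^2$ near $x_l$. The conditional bias therefore has norm $O_p(h^2)$, and the centred part has norm $O_p\{(nh^p)^{-1/2}\}$. This gives A4 with $r_n=n^{-2/(p+4)}$. ∎

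### S.4 Proof of Proposition 1

Write $\psi=\psi_G$. An exponential sum $\sum_kc_ke^{i\omega_kt}$ with distinct real frequencies has mean square $\sum_k|c_k|^2$. If it tends to zero as $t\to\infty$, it therefore vanishes identically.

A relation among the functions in A3, grouped by scale, has the form

$$
\sum_\sigma\big[\{P_\sigma(t)+itQ_\sigma(t)\}\psi(\sigma t)+tR_\sigma(t)\psi'(\sigma t)\big]=0,
$$

where $P_\sigma,Q_\sigma,R_\sigma$ are exponential sums with real coefficients. Suppose that the relation is nontrivial. Rescale $t$ so that the smallest scale with a nonzero triple is 1, and call that triple $(P,Q,R)$.

(a) Let $v$ be the smallest variance in the normal mixture. Let $E(t)e^{-vt^2/2}$ be the part of $\psi$ with that variance, so that $E$ is a nonzero exponential sum. Multiplying the relation by $e^{vt^2/2}$ gives

$$
(P+itQ)E+tR(E'-vtE)\to0\qquad(t\to\infty).
$$

Dividing by $t^2$ shows that $RE=0$, so $R=0$. Dividing next by $t$ gives $Q=0$, and then $P=0$. This is a contradiction.

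(b) Put $\gamma=-\psi'/\psi$. For $\sigma>1$, the ratios $\psi(\sigma t)/\psi(t)$ and $\psi'(\sigma t)/\psi(t)$ decay at least exponentially. Dividing the relation by $\psi(t)$ gives

$$
P+itQ-t\gamma(t)R\to0.
$$

If $\alpha>0$, we obtain successively $R=0$, $Q=0$ and $P=0$. If $\alpha=0$, we obtain $iQ=cR$. Since $Q$ and $R$ have real coefficients, both vanish, and then $P=0$. Either case is a contradiction.

(c) Consider a nontrivial relation among affine images of the density $g$, and translate so that the smallest location is zero. Just to the right of zero, only the terms with that location are present. Thus $\sum_kc_k\sigma_k^{-1}g(y/\sigma_k)=0$ on some interval $(0,\eta)$, with distinct $\sigma_k$ and nonzero $c_k$. By analyticity, this holds on all of $(0,\infty)$.

After the substitution $z=\log y$, it is a relation among distinct translates of the law of $\log\epsilon$. Such translates are linearly independent, as shown in the proof of Remark 2. This is again a contradiction. ∎
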